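# Limits of data-driven estimation and aggregation at high confidence for densities on the half line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantile of order $1-e^{-t}$ of the integrated squared error in density estimation over Sobolev–Laguerre ellipsoids of smoothness $s>0$, under a bound on $\mathbb E X^{-m/2}$, $m\ge0$. For large enough radius and $2\le t\le n$ we find the order of the minimax quantile, both over all estimators and over aggregations of Laguerre series estimators. We then determine for which $T_n$ one estimator can attain the minimax order at all levels $t\le T_n$, for all $s\ge s_0$ and all radii. For $m=2$, Brenner Miguel and Johannes proved adaptivity in expectation when $s>1$. We show that at high confidence this value is a true threshold. For $m=2$ and $s_0>1$, adaptation is possible if and only if $T_n=o(n)$. For $m=2$ and $s_0\le1$, it is possible if and only if $T_n=O(n^{1/3})$. For $m=2$ and $s_0<1$, an aggregation can achieve it if and only if $T_n=O(n^{s_0/(2s_0+1)}\log n)$.

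*Keywords:* density estimation, Laguerre functions, minimax quantile, lower bound, aggregation, adaptation

## 1 Introduction

This paper is concerned with recovering a square integrable density $f$ on $\mathbb R^+$ from an i.i.d. sample $X_1,\dots,X_n$, when the error has to be controlled with very high probability. Background on non-parametric density estimation can be found in Massart (2007) and Tsybakov (2009). On the half line it is natural to expand $f$ in the Laguerre functions $\varphi_j(x):=\sqrt2L_j(2x)e^{-x}$, $j\ge0$ (e.g. Comte and Genon-Catalot (2018)).

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^+)$, $a_j(f):=\langle f,\varphi_j\rangle$, and $f_k$ for the projection of $f$ onto $S_k:=\operatorname{span}\{\varphi_j:j<k\}$. The orthogonal series estimator (OSE) is
$$\hat f_k:=\sum_{j<k}\hat a_j\varphi_j,\qquad \hat a_j:=\frac1n\sum_{i=1}^n\varphi_j(X_i).$$
An *aggregation* is a finite convex combination $\sum_kw_k\hat f_k$ whose weights may depend on the data. Brenner Miguel and Johannes (2020) consider the classes
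$$\mathcal D(s,L,m):=\Big\{f\in L^2\text{ a density}:\ |f|_s^2:=\sum_jj^sa_j(f)^2\le L,\ \ \mathbb E_fX^{-m/2}\le L\Big\}.$$
They obtain the minimax rate $n^{-2s/(2s+1)}$ for the expected squared error. They also construct data-driven weights that attain it on $\mathcal D(s,L,2)$ for every $s>1$. The rate does not involve $m$ and has no elbow at $s=1$, so both restrictions look like by-products of the proof.

Here we ask up to which confidence a result of this kind can hold. We measure an estimator $\hat f$ at *level* $t$ by
$$Q_n(t,\hat f,f):=\inf\{r:\mathbb P_f(\|\hat f-f\|^2>r)\le e^{-t}\},\qquad Q_n(t,\hat f,\mathcal D):=\sup_{f\in\mathcal D}Q_n(t,\hat f,f).$$
We first find the minimax order of this quantile. We then ask one estimator to attain it for all $s\ge s_0$, all $L$ and all $t\in[2,T_n]$. For $m=2$ the following conditions on $T_n\le n$ are necessary and sufficient.

| | some estimator adapts | some aggregation adapts |
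|---|---|---|
| $s_0>1$ | $T_n=o(n)$ | $T_n=o(n)$ |
| $s_0=1$ | $T_n=O(n^{1/3})$ | $T_n=O(n^{1/3})$ |
| $s_0<1$ | $T_n=O(n^{1/3})$ | $T_n=O(n^{s_0/(2s_0+1)}\log n)$ |

We prove the corresponding result for every $m\ge0$. The weights of Brenner Miguel and Johannes (2020) already fail at level $17\log n$, so the table shows how far their procedure can be improved. We do not treat their Hermite case, and we make no claim about computational cost.

Minimax quantiles are studied systematically by Ma, Verchand and Samworth (2024), whose examples include a Hölder density at a point. The work closest to our question is Devroye, Lerasle, Lugosi and Oliveira (2016). They determine the range of levels on which one estimator of a scalar mean can be sub-Gaussian. Our impossibility proof carries their comparison of two Poisson laws over to narrow peaks of a density. Catoni (2012) exhibits the poor deviations of the empirical mean, and Bellec (2017) shows that exponential weights are suboptimal for aggregating a fixed dictionary of densities.

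For the expected error, unbounded densities are treated by Efromovich (2008) and Birgé (2014). From the latter we take the idea of truncating the density. Our upper bounds also use the median-of-means argument of Lugosi and Mendelson (2019), its robustness to outliers (Depersin and Lecué (2022)), and a selection rule of the type of Goldenshluger and Lepski (2011). Lerasle and Oliveira (2011) applied medians of means to density estimation earlier. To our knowledge the rates and thresholds below are new.

Section 2 gives the minimax quantile, Section 3 the range of adaptation, and Section 4 the results for aggregations. The main arguments are in these sections. Properties of the Laguerre functions and the remaining proofs are in the Appendix.

## 2 Minimax theory

Throughout, $n\ge3$, $s>0$, $m\ge0$ and $L\ge1$. The letters $c,C$ denote positive constants depending at most on $(s,L,m)$. In lower bounds they do not depend on $L$. We write $a\asymp b$ if $cb\le a\le Cb$.

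**Oracle bound.** For a density $f\in L^2$ put $v_f:=1+\mathbb E_fX^{-1/2}$ and
$$R_n(f):=\min_{1\le k\le n^2}\Big\{\|f-f_k\|^2+\frac{v_f\sqrt k}{n}\Big\},\qquad \Omega_f(\varepsilon):=\min_{B\ge1}\big\{B\varepsilon+\|(f-B)_+\|^2\big\}.$$
The first quantity is the usual bias–variance compromise. The second is the cost of confidence. The next result is proved in Appendix B.

**Proposition 2.1.** *There is a numerical constant $C_1$ with the following property. For each $t\in[\log n,n]$ there is an estimator $\tilde f_t$, built from $t$ and the sample only, such that for every density $f\in L^2$ with $v_f<\infty$, with probability at least $1-e^{-3t}$,*
$$\|\tilde f_t-f\|^2\le C_1\{R_n(f)+\Omega_f(t/n)\}.$$

**Minimax optimality.** Set
$$\bar m:=m\vee(1+s),\qquad \gamma=\gamma(s,m):=\frac{\bar m}{2\bar m-1}\in(\tfrac12,1),\qquad \theta:=\frac{2s}{(2s+1)\gamma}.$$
The exponent $\gamma$ is non-increasing in $s$. The exponent $\theta$ is strictly increasing in $s$ and equals one at
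$$s_m:=\begin{cases}1,&m\le2,\\ m/(2m-2),&m\ge2.\end{cases}$$
We call $s=1$, $m<2$ the *logarithmic case*. For $\varepsilon\in(0,1]$ and $t\in[2,n]$ define
$$\omega(\varepsilon):=\begin{cases}\varepsilon\sqrt{\log(e/\varepsilon)}&\text{in the logarithmic case},\\ \varepsilon^{\theta\wedge1}&\text{otherwise},\end{cases}\qquad \rho_n(t):=n^{-2s/(2s+1)}+\omega(t/n).$$
Since $\theta\wedge1>2s/(2s+1)$, we have $\rho_n(t)\asymp n^{-2s/(2s+1)}$ for $t\le2\vee\log n$. Lemma A.2 and the bound $\|f-f_k\|^2\le Lk^{-s}$ give
$$R_n(f)\le Cn^{-2s/(2s+1)},\qquad \Omega_f(\varepsilon)\le C\omega(\varepsilon)\qquad\text{for all }f\in\mathcal D(s,L,m).\tag{2.1}$$

**Theorem 2.2.** *There is $L_{s,m}$ such that for all $L\ge L_{s,m}$ and $2\le t\le n$,*
$$\inf_{\hat f}Q_n(t,\hat f,\mathcal D(s,L,m))\asymp\rho_n(t).$$
*The upper bound holds for every $L\ge1$. It is attained by $\tilde f_{t\vee\log n}$, which does not depend on $(s,L,m)$.*

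Adaptation is therefore free at any single prescribed level. The lower bounds of this paper rest on two lemmas, both proved in Appendix B. We write KL for the Kullback–Leibler divergence.

**Lemma 2.3.** *Let $f,g\in L^2$ be densities and $t\ge2\vee4n\,\mathrm{KL}(g,f)$. Every event $E$ with $\mathbb P_g(E)\ge1-e^{-2}$ satisfies $\mathbb P_f(E)>e^{-t}$. In particular, every estimator satisfies*
$$Q_n(2,\hat f,g)\vee Q_n(t,\hat f,f)\ge\|f-g\|^2/4.$$

Our test densities are perturbations of the Gamma density
$$f_o(x):=x^de^{-x}/d!\in S_{d+1},\qquad d:=\lfloor m/2\rfloor.$$
Fix a density $\psi\in C^\infty(\mathbb R)$ supported in $[0,1]$ and let $\xi:=\psi'$. For $0<h\le z\le1$ put $\psi_{z,h}(x):=h^{-1}\psi((x-z)/h)$. For $\mu\in(0,1]$ and $0\le A\le1/\mu$ we add to $f_o$ a peak of mass $A\mu$:
$$g_{\mu,A}:=(1-A\mu)f_o+A\mu\,\psi_{z,h},\qquad z:=\mu^{2/\bar m},\quad h:=\mu^{2-\theta}.\tag{2.2}$$
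For $K\in\mathbb N$, $\delta>0$ and $\sigma\in\{-1,0,1\}^K$ we also use the classical sums of bumps
$$u_\sigma(x):=\delta K^{-s}\sum_{i=0}^{K-1}\sigma_i\,\xi(K(x-1)-i),\qquad \|u_\sigma\|^2=\delta^2\|\xi\|^2K^{-2s-1}\sum_i\sigma_i^2.$$

**Lemma 2.4.** *The following hold with constants depending on $(s,m)$ only.*

*(i) We have $\|\psi_{z,h}-f_o\|^2\ge c/h$ and $|\psi_{z,h}|_s^2\le Cz^sh^{-1-2s}$. For $\alpha\in[0,1]$ and every density $f\ge f_o/2$,*
$$\mathrm{KL}((1-\alpha)f+\alpha\psi_{z,h},f)\le C\alpha\log(e/h).$$

*(ii) We have $g_{\mu,A}\in\mathcal D(s,C(1+A)^2,m)$ and $\|g_{\mu,A}-g_{\mu,A'}\|^2\ge c(A-A')^2\mu^\theta$. If $A\ge1$, then $\mathrm{KL}(g_{\mu,A},g_{\mu,1})\le A\mu\log A$. In the logarithmic case also $\mathrm{KL}(g_{\mu,A},f_o)\le CA\mu\log A$ for $A\ge3$.*

*(iii) There is $\delta_0>0$ such that for $\delta\le\delta_0$ we have $|u_\sigma|\le f_o/2$ pointwise, $f_o+u_\sigma\in\mathcal D(s,C,m)$, $\mathrm{KL}(f_o+u_\sigma,f_o)\le C\|u_\sigma\|^2$ and $|u_\sigma|_1^2\le C\delta^2K^{2-2s}$.*

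*(iv) In the logarithmic case there are, for each $\varepsilon\in(0,1]$, densities $f,g\in\mathcal D(1,C,m)$ with $\mathrm{KL}(g,f)\le\varepsilon/4$ and $\|f-g\|^2\ge c\,\omega(\varepsilon)$.*

*Proof of Theorem 2.2.* The upper bound follows from Proposition 2.1 and (2.1). Choose $L_{s,m}$ so large that the class contains the densities in (iii) and (iv), and those in (ii) with $A\le2$.

We obtain the lower bound $c\,\omega(t/n)$ from Lemma 2.3, since $Q_n$ is non-decreasing in $t$. In the logarithmic case we use (iv) with $\varepsilon=t/n$. In the other cases with $s\le s_m$ we use $f=g_{\mu,1}$ and $g=g_{\mu,2}$ with $\mu=t/(8n)$. For $s>s_m$ we use $f=f_o$ and $g=f_o+u_1$ with $K=1$ and $\delta=c\sqrt{t/n}$.

It remains to obtain $cn^{-2s/(2s+1)}$ at level $2$. Here we argue as Brenner Miguel and Johannes (2020) do. Let $K:=\lceil8n^{1/(2s+1)}\rceil$. The Varshamov–Gilbert lemma gives $M\ge2^{K/8}$ vectors in $\{0,1\}^K$ which, together with $0$, have pairwise Hamming distance at least $K/8$. The corresponding densities $f_o+u_\sigma$ have squared distances at least $c\delta^2K^{-2s}$.

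For small fixed $\delta$ we have $n\,\mathrm{KL}(f_o+u_\sigma,f_o)\le C\delta^2K\le\alpha\log M$ with $\alpha=1/100$. By Theorem 2.5 of Tsybakov (2009), any estimator misses one of these densities by at least half their minimal distance with probability at least
$$\frac{\sqrt M}{1+\sqrt M}\Big(1-2\alpha-\sqrt{2\alpha/\log M}\Big)>0.4>e^{-2}.\qquad\square$$

## 3 Data-driven estimation

Fix $m$ and a sequence $T_n\in[2,n]$. We call a sequence of estimators *adaptive on $[s_0,\infty)$ up to level $T_n$* if
$$\limsup_{n\to\infty}\ \sup_{2\le t\le T_n}\frac{Q_n(t,\hat f,\mathcal D(s,L,m))}{\rho_n(t)}<\infty\qquad\text{for all }s\ge s_0,\ L\ge1.\tag{3.1}$$
The estimators may depend on $m$, $s_0$ and $T_n$, but not on $s$, $L$ or $t$.

**Deviation bounds.** We combine the estimators of Proposition 2.1 across levels. Let $2\vee\log n\le T\le n$ and $h:=T/n$, and put
$$B_h(f):=\frac1h\max_{i\ge0}\int_{ih}^{(i+1)h}f,\qquad \hat B:=7+\frac2T\max_{i\ge0}\#\{l:ih<X_l\le(i+1)h\}.$$
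Let $t_j:=2^{-j}T$ for $0\le j\le I$, where $I$ is the last index with $t_I\ge\log n$. With $C_0$ from Lemma A.1 set
$$r_j:=3\,(C_0C_1\hat B\,t_j/n)^{1/2}.$$
Start from $F_0:=\tilde f_{t_0}$. For $j\ge1$ let $F_j$ be the projection of $\tilde f_{t_j}$ onto the closed ball with centre $F_{j-1}$ and radius $r_j$. Our estimator is $\check f_T:=F_I$.

Devroye et al. (2016) combine levels by intersecting confidence intervals. A confidence ball for $f$ would require a bound on the unknown bias, whereas the radii $r_j$ do not. The next lemma is proved in Appendix C.

**Lemma 3.1.** *Let $f\in L^2$ be a density with $v_f<\infty$, let $B^\circ:=C_0(1+B_h(f))$, and let $t\in[2,T]$. With probability at least $1-e^{-2t}$ both of the following bounds hold, with a numerical constant $C$:*
$$\|\check f_T-f\|^2\le C\big\{R_n(f)+\|(f-B^\circ)_+\|^2+B^\circ(t+\log n)/n\big\},\tag{3.2}$$
$$\|\check f_T-f\|^2\le C\{R_n(f)+\Omega_f(h)\}.\tag{3.3}$$

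**Range of adaptation.** We can now state the main result.

**Theorem 3.2.** *Let $m\ge0$, $s_0>0$ and $2\le T_n\le n$. An estimator adaptive on $[s_0,\infty)$ up to level $T_n$ exists if and only if*
$$T_n=o(n)\quad\text{when }s_0>s_m,\qquad\qquad T_n=O\big(n^{1-\gamma(s_0,m)}\big)\quad\text{when }s_0\le s_m.$$
*Under this condition $\check f_{T_n\vee\log n}$ is such an estimator.*

Below $s_m$, the loss is a power of $n$ as soon as the level passes the threshold by a logarithmic factor. This happens at a single density with a finite expansion.

**Proposition 3.3.** *Put $\mu_n(t):=t/(n\log(en/t))$. Let $s<s_m$ and $L\ge L_{s,m}$, and suppose that $\mathbb E_f\|\hat f-f\|^2\le Dn^{-2s/(2s+1)}$ for all $f\in\mathcal D(s,L,m)$. There is $D'$, depending on $(D,s,m)$ only, such that*
$$Q_n(t,\hat f,f_o)\ge c\,\mu_n(t)^\theta\qquad\text{for }D'n^{1-\gamma}\log n\le t\le n.$$

**Remark 3.4.** Let $m=2$. Then $s_m=1$, $f_o(x)=xe^{-x}$, and $\gamma=2/3$ for all $s\le1$. Suppose an estimator is rate-optimal in expectation for one $s<1$. At level $D'n^{1/3}\log n$ its error at $f_o$ is then at least of order $n^{-2s/(2s+1)}$. Yet $f_o$ belongs to classes whose minimax quantile at that level has order $n^{-2/3}\log n$.

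*Proof of Theorem 3.2.* **Sufficiency.** Put $T:=T_n\vee\log n$, so that $h=T/n\to0$. Let $f\in\mathcal D(s,L,m)$ with $s\ge s_0$. We bound $R_n(f)$ by (2.1) and distinguish three cases.

If $s>s_m$, Lemmas A.1(ii) and A.2(ii) give $f\le C_0B_h(f)+1\le B^\circ\le C$ almost everywhere for large $n$, uniformly over the class. Hence (3.2) is at most $C\rho_n(t)$.

If $s\le s_m$, then $h=O(n^{-\gamma(s_0,m)})=O(n^{-\gamma(s,m)})$. Outside the logarithmic case this gives $\Omega_f(h)\le Ch^\theta=O(n^{-2s/(2s+1)})$, and (3.3) suffices.

In the logarithmic case $h=O(n^{-2/3})$. Lemmas A.1(ii) and A.2 give
$$\|(f-B^\circ)_+\|^2\le Lh,\qquad B^\circ\le C\omega(h)/h\le C\sqrt{\log n}.$$
Since $t=O(n^{1/3})$, the quantity $\log(en/t)$ has order $\log n$. Thus (3.2) is $O(\rho_n(t))$ uniformly in $t\le T$.

**Necessity of $T_n=o(n)$.** Suppose that (3.1) holds and that $T_n\ge\eta n$ along a subsequence, where $\eta>0$. Fix a small $\alpha>0$ and let $g:=(1-\alpha)f_o+\alpha\psi_{1,\alpha^4}$. By Lemma 2.4(i),
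$$\mathrm{KL}(g,f_o)\le\eta/4,\qquad \|g-f_o\|^2\ge c\alpha^{-2}.$$
The density $g$ lies in some $\mathcal D(s_0,L,m)$, so $Q_n(2,\hat f,g)\to0$. Lemma 2.3 then gives $Q_n(T_n,\hat f,f_o)\ge c\alpha^{-2}$ eventually along the subsequence. Since $\rho_n\le2$ and $\alpha$ is arbitrarily small, this contradicts (3.1).

**Necessity for $s_0\le s_m$.** Let $\gamma$, $\theta\le1$ and (2.2) refer to $s=s_0$. Suppose that (3.1) holds and that $T_n/n^{1-\gamma}\to\infty$ along a subsequence. Fix $A\ge3$ and put
$$\mu:=\frac{c_*T_n}{nA\log A},\qquad g:=g_{\mu,A}.$$
Outside the logarithmic case let $f:=g_{\mu,1}$ and $s':=s_0$. In the logarithmic case let $f:=f_o$ and $s':=2$. By Lemma 2.4(ii), for a small $c_*$ that does not depend on $A$,
$$4n\,\mathrm{KL}(g,f)\le T_n,\qquad \|f-g\|^2\ge cA^2\mu^\theta\ge\frac{cA}{\log A}\Big(\frac{T_n}n\Big)^\theta.$$

The density $g$ lies in $\mathcal D(s_0,CA^2,m)$. For fixed $A$, (3.1) therefore gives $Q_n(2,\hat f,g)=O(n^{-\gamma\theta})=o(\|f-g\|^2)$. By Lemma 2.3, eventually along the subsequence,
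$$Q_n(T_n,\hat f,f)\ge\frac{cA}{\log A}\Big(\frac{T_n}n\Big)^\theta.$$
On the other hand $f\in\mathcal D(s',L',m)$, where $L'$ depends on neither $A$ nor $n$. For this class $\rho_n(T_n)\le2(T_n/n)^\theta$ eventually. The limit superior in (3.1) for $(s',L')$ is thus at least $cA/\log A$ for every $A\ge3$, which is a contradiction. $\square$

*Proof of Proposition 3.3.* For $\delta'\in(0,1]$ and $\mu:=\delta'\mu_n(t)$ we have $\log(e/\mu)\le(2+\log(1/\delta'))\log(en/t)$. Hence
$$n\mu\log(e/\mu)\le\delta'\,(2+\log(1/\delta'))\,t.\tag{3.4}$$
By Lemma 2.4(i), a small fixed $\delta'$ ensures $4n\,\mathrm{KL}(g_{\mu,1},f_o)\le t$. In the stated range of $t$ we have $\mu\ge\delta'D'n^{-\gamma}/2$. For large $D'$, Markov's inequality and Lemma 2.4(ii) therefore give
$$Q_n(2,\hat f,g_{\mu,1})\le e^2Dn^{-\gamma\theta}<c\mu^\theta\le\|g_{\mu,1}-f_o\|^2/4.$$
The claim follows from Lemma 2.3. $\square$

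## 4 Data-driven aggregation

The $j$-th coefficient of an aggregation is $\hat a_j\sum_{k>j}w_k$. More generally, call an estimator *sign-preserving* if it equals $\sum_j\lambda_j\hat a_j\varphi_j$ with arbitrary data-dependent $\lambda_j\ge0$. This also covers thresholding and shrinkage of the coefficients. Put
$$\rho_n^\circ(t):=\rho_n(t)+\mu_n(t)^{2s/(1+s)}.$$

**Theorem 4.1.** *Let $2\le t\le n$.*

*(i) If $L\ge L_{s,m}$, every sign-preserving estimator satisfies $Q_n(t,\hat f,\mathcal D(s,L,m))\ge c\rho_n^\circ(t)$, even if it depends on $(s,L,m,t)$.*

*(ii) There is a non-random $k\le n^2$ such that $\mathbb P_f(\|\hat f_k-f\|^2>C\rho_n^\circ(t))\le e^{-2t}$ for all $f\in\mathcal D(s,L,m)$.*

If $s\ge1$ or $m\le1+s$, then $\theta\wedge1\le2s/(1+s)$ and so $\rho_n^\circ\asymp\rho_n$. Otherwise $\theta\wedge1>2s/(1+s)$, and aggregation can lose a power of $n$. For example, $m=2$, $s=1/2$ and $t=n^{1/3}$ give $\rho_n\asymp n^{-1/2}$ but $\rho_n^\circ\asymp n^{-4/9}(\log n)^{-2/3}$. We record the consequence for adaptation before proving the theorem.

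**Corollary 4.2.** *Let $m\ge0$, $s_0>0$ and $2\le T_n\le n$. If $s_0\ge1$ or $m\le1+s_0$, an aggregation adaptive on $[s_0,\infty)$ up to level $T_n$ exists exactly under the condition of Theorem 3.2. Otherwise it exists if and only if*
$$T_n=O\big(n^{s_0/(2s_0+1)}\log n\big).$$
*In both cases the weights can be taken to select a single OSE.*

*Proof.* Let $T:=T_n\vee\log n$ and let $\check k$ minimise $\|\hat f_k-\check f_T\|$ over $k\le n^2$. Then
$$\|\hat f_{\check k}-f\|\le\min_{k\le n^2}\|\hat f_k-f\|+2\|\check f_T-f\|.$$
Assume the condition of Theorem 3.2. Its proof and Theorem 4.1(ii) show that $\hat f_{\check k}$ attains $\rho_n^\circ(t)$ for all $t\le T_n$, since $2e^{-2t}\le e^{-t}$. This settles the first case.

Now let $s_0<1$ and $m>1+s_0$. Then $s_0/(2s_0+1)<1-\gamma(s_0,m)$, so the stated condition implies that of Theorem 3.2. It also gives $\mu_n(t)=O(n^{-(1+s)/(1+2s)})$ for $s\ge s_0$ and $t\le T_n$. Hence $\rho_n^\circ=O(\rho_n)$ at these levels.

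If the condition fails, then along a subsequence we can choose $t=b_nn^{s_0/(2s_0+1)}\log n\le T_n$ with $b_n\to\infty$ and $b_n\le\log n$. For $s=s_0$ we have $\rho_n(t)=O(n^{-2s/(2s+1)})$, because $\theta\wedge1>2s/(1+s)$. Thus $\rho_n^\circ(t)/\rho_n(t)\ge cb_n^{2s/(1+s)}\to\infty$, and Theorem 4.1(i) rules out adaptation. $\square$

**Remark 4.3.** Brenner Miguel and Johannes (2020) use the criterion $\Upsilon_k:=-\|\hat f_k\|^2+\Delta\hat v\sqrt k/n$ for $k\le M_n\le n^2$, where $\hat v:=1+n^{-1}\sum_iX_i^{-1/2}$. They either minimise it or take weights proportional to $e^{-\kappa n\Upsilon_k}$. Fix $\Delta>0$ and $\kappa\ge1$, let $f(x)=xe^{-x}$, and let $n$ be large.

The event $X_1\le n^{-8}$ has probability greater than $n^{-17}$. On it $\hat v\ge n^3$. Since $\hat a_j^2\le2$,
$$\Upsilon_k-\Upsilon_1\ge(\sqrt k-1)(\Delta n^2-4n)\ge1\qquad\text{for }2\le k\le M_n.$$
Both rules then give total weight at most $n^2e^{-n}$ to $k\ge2$. As $a_1(f)^2=1/8$, both have $Q_n(17\log n,\hat f,f)\ge1/10$.

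*Proof of Theorem 4.1.* Part (ii) is proved in Appendix D. For part (i), the idea is that a few observations near the origin make most empirical coefficients positive. The negative coefficients of $f$ are then lost.

Let $\mu:=\delta'\mu_n(t)$. We will first fix a large constant $A$ and then a small $\delta'$. If $\mu<An^{-(1+s)/(1+2s)}$, then $\rho_n^\circ(t)\le C\rho_n(t)$ and Theorem 2.2 gives the claim. So assume the opposite inequality. Put
$$K:=\lceil A\mu^{-1/(1+s)}\rceil,\qquad \delta:=\delta_0,\qquad \eta^2:=\delta_0^2\|\xi\|^2K^{-2s}.$$
Until Step 3 the constants do not depend on $A$ or $\delta'$.

*Step 1: a density with many negative coefficients.* For $\sigma\in\{-1,1\}^K$ we have $\|u_\sigma\|^2=\eta^2$ and $|u_\sigma|_1^2\le C\eta^2K^2$. Hence, for a suitable integer constant $C_2$ and $k:=C_2K^2$,
$$\sum_{j<k}a_j(u_\sigma)^2\ge\eta^2/2.$$
Let the signs be independent and symmetric. By the Cauchy–Schwarz inequality on each bump and (A.1),
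$$\mathbb E\,a_j(u_\sigma)^2\le\frac{\eta^2}K\int_1^2\varphi_j^2\le\frac{C\eta^2}{K\sqrt{1+j}}.$$
Khintchine's inequality gives $\mathbb E\sum_{j<k}|a_j(u_\sigma)|^3\le C\eta^3k^{-1/2}$. Fix $u=u_\sigma$ obeying this bound. Replacing $u$ by $-u$ if necessary, and using Hölder's inequality, we obtain
$$\sum_{j<k:\,a_j(u)<0}a_j(u)^2\ge\frac{\eta^2}4,\qquad \sum_{j\in J}a_j(u)^2\le C\eta^2\Big(\frac{|J|}k\Big)^{1/3}\quad\text{for all }J\subset\{0,\dots,k-1\}.\tag{4.1}$$
Let $f:=f_o+u\in\mathcal D(s,L,m)$. Its coefficients agree with those of $u$ for $j>d$.

*Step 2: a bad event.* Let $z:=1/(16k)$ and $g:=(1-\mu)f+\mu\psi_{z,z}$. The density $g$ need not belong to the class. By (A.1), $\varphi_j\ge1$ on $[0,2z]$ for $j<k$. Thus $a_j(g)\ge\mu-|a_j(u)|$ for $d<j<k$. By Lemma A.1(i) and Markov's inequality, the event
$$E:=\Big\{\sum_{j<k}(\hat a_j-a_j(g))^2\le C(\sqrt k+\mu k)/n\Big\}$$
has $\mathbb P_g(E)\ge1-e^{-2}$.

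Let $J:=\{j<k:j\le d\text{ or }\hat a_j<0\}$. Every $j\in J$ with $j>d$ satisfies $\mu\le|\hat a_j-a_j(g)|+|a_j(u)|$. On $E$ it follows that
$$\frac{|J|}k\le C\Big(\frac1{K^2}+\frac1{\mu^2K^{2+2s}}+\frac1{n\mu^2K}+\frac1{n\mu}\Big)\le\frac CA.$$
For $j<k$ outside $J$, the $j$-th coefficient of a sign-preserving estimator is non-negative. If $A$ is large, (4.1) therefore shows that on $E$ every such estimator has
$$\|\hat f-f\|^2\ge\sum_{j<k,\ j\notin J,\ a_j(u)<0}a_j(u)^2\ge\eta^2/8.$$

*Step 3: change of measure.* With $A$ now fixed, $\eta^2\ge c\mu^{2s/(1+s)}$. Lemma 2.4(i) gives $\mathrm{KL}(g,f)\le C\mu\log(e/\mu)$. By (3.4), a small $\delta'$ ensures $4n\,\mathrm{KL}(g,f)\le t$. Lemma 2.3 then gives $\mathbb P_f(E)>e^{-t}$. Hence $Q_n(t,\hat f,f)\ge c\mu_n(t)^{2s/(1+s)}$, which together with Theorem 2.2 proves (i). $\square$

## Appendix

### A Preliminaries

We use the following classical facts (Szegő (1975)):
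$$\|\varphi_j\|_\infty=\varphi_j(0)=\sqrt2,\qquad \|\varphi_j'\|_\infty\le\sqrt2(2j+1),\qquad \sup_{[1,2]}\varphi_j^2\le C(1+j)^{-1/2}.\tag{A.1}$$
The second follows from $\varphi_j'=-\varphi_j-2\sum_{i<j}\varphi_i$, and the third from Fejér's formula (ibid., Theorem 8.22.1). For real $k\ge1$ and $r:=e^{-1/k}$, the Hille–Hardy formula (ibid., Theorem 5.1) reads
$$H_k(x,y):=\sum_je^{-j/k}\varphi_j(x)\varphi_j(y)=\frac2{1-r}\exp\Big(-\frac{1+r}{1-r}(x+y)\Big)\,I_0\Big(\frac{4\sqrt{rxy}}{1-r}\Big).$$
The Bessel function satisfies $0<I_0(z)\le Ce^z(1+z)^{-1/2}$. Since $1+r\ge2\sqrt r$ and $2\sqrt r/(1-r)\ge k$, we get
$$H_k(x,y)\le Ck(1+k\sqrt{xy})^{-1/2}e^{-k(\sqrt x-\sqrt y)^2}.$$
Apply $1+a^2\le2(1+ab)(1+(a-b)^2)$ with $a=\sqrt{kx}$ and $b=\sqrt{ky}$. This gives, with a numerical constant,
$$0\le H_k(x,y)\le Ck(1+kx)^{-1/2}e^{-k(\sqrt x-\sqrt y)^2/2}.\tag{A.2}$$
We write $H_kf:=\int H_k(\cdot,y)f(y)\,dy=\sum_je^{-j/k}a_j(f)\varphi_j$ and $V_k:=\sum_{j<k}\varphi_j^2$.

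**Lemma A.1.** *There is a numerical constant $C_0\ge1$ such that*

*(i) $V_k(x)\le2k\wedge C_0\sqrt{k/x}$ for $k\in\mathbb N$ and $x>0$;*

*(ii) $\|H_{1/h}f\|_\infty\le C_0B_h(f)$ and $hB_h(f)\le2\Omega_f(h)$ for every density $f\in L^2$ and $h\in(0,1]$.*

*Proof.* Part (i) follows from (A.1), (A.2) and $V_k(x)\le eH_k(x,x)$.

For (ii) let $k=1/h$, and let $p(y)$ be the right side of (A.2). This function is unimodal and bounded by $C/h$. The substitution $y=b^2/k$ shows that $\int p\le C$. Summing over the cells $(ih,(i+1)h]$ gives
$$\int pf\le B_h(f)\Big(\int p+3h\sup p\Big)\le C_0B_h(f).$$
Finally, for $B\ge1$ each cell has mass at most $Bh+\sqrt h\,\|(f-B)_+\|\le2Bh+\|(f-B)_+\|^2$. $\square$

**Lemma A.2.** *Uniformly over $f\in\mathcal D(s,L,m)$:*

*(i) if $s\le2$, then $\|f-H_kf\|^2\le Lk^{-s}$;*

*(ii) if $s>s_m$, then $\|f\|_\infty\le C$ and $\|f-H_kf\|_\infty\to0$ as $k\to\infty$;*

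*(iii) $\Omega_f(\varepsilon)\le C\omega(\varepsilon)$ for $\varepsilon\in(0,1]$;*

*(iv) $v_f\le C$.*

*Proof.* The classes decrease in $s$, so we may assume $s\le2$. Then $(1-e^{-y})^2\le y^s$, which gives (i).

Put $D_k:=H_{2k}f-H_kf$. The same inequality and Cauchy–Schwarz give $D_k(x)^2\le Lk^{-s}H_k(x,x)$. The moment condition gives $H_kf(x)\le L\sup_yy^{m/2}H_k(x,y)$. By (A.2) we obtain
$$|D_k(x)|\le Ck^{(1-s)/2}(1+kx)^{-1/4},\tag{A.3}$$
$$H_kf(x)+|D_k(x)|\le Ck^{1-m/2}(1+kx)^{(m-1)/2}.\tag{A.4}$$
If $m\le1+s$ we use (A.3) alone. Otherwise we take the geometric mean of (A.3) and (A.4) with weights $(2m-2)/(2m-1)$ and $1/(2m-1)$. In both cases
$$\|D_k\|_\infty\le Ck^\beta,\qquad \beta:=\frac{\bar m/2-s(\bar m-1)}{2\bar m-1}=\frac s\theta-s.$$
We also have $H_kf\le C$ for $k\le2$, and $H_kf\to f$ in $L^2$. Moreover $(f-B)_+\le|f-H_kf|$ for $B\ge\|H_kf\|_\infty$, so that
$$\Omega_f(\varepsilon)\le(1\vee\|H_kf\|_\infty)\,\varepsilon+Lk^{-s}.\tag{A.5}$$

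If $s>s_m$, then $\beta<0$. Summing the $D_{2^ik}$ gives (ii), and (iii) follows from boundedness.

If $s<s_m$, then $\beta>0$ and telescoping gives $\|H_kf\|_\infty\le Ck^\beta$. Take $k=\varepsilon^{-\theta/s}$ in (A.5).

In the logarithmic case, Cauchy–Schwarz gives $\|H_kf\|_\infty\le\sqrt2\sum_je^{-j/k}|a_j(f)|\le C\sqrt{\log(ek)}$. Take $k=1/\varepsilon$ in (A.5).

The remaining case is $s=s_m$ with $m\ge2$, where $2s-1=1/(m-1)$. Given $x>0$, let $k$ be the least power of two with $k\ge1\vee x^{1-m}$. If $x\ge1$, then $k=1$ and $H_kf(x)\le C$. If $x<1$, then $kx\ge1$, and (A.4) gives $H_kf(x)\le C(kx^{m-1})^{1/2}\le C$. In both situations (A.3) gives
$$\sum_{i\ge0}|D_{2^ik}(x)|\le C(k^{1/(m-1)}x)^{-1/4}\le C.$$
Hence $\|f\|_\infty\le C$, which completes (iii).

For (iv) we may assume $m=0$ and $s<1$, so that $\beta=(1-s)/2$. For $x\le1$ and $k=1/x$,
$$\mathbb P_f(X\le x)\le x\|H_kf\|_\infty+\sqrt x\,\|f-H_kf\|\le Cx^{(1+s)/2}.$$
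This bounds $\mathbb E_fX^{-1/2}$. $\square$

The operator $\mathcal Au:=-\frac12(xu')'+\frac12(x-1)u$ satisfies $\mathcal A\varphi_j=j\varphi_j$. Integration by parts gives $a_j(\mathcal Au)=ja_j(u)$ for every $u\in C^\infty[0,\infty)$ with bounded support.

**Lemma A.3.** *Let $0<h\le z\le1$. Let $u$ be smooth and supported in a closed interval $J\subset(0,2z]$, with $\|u^{(i)}\|_\infty\le c_ih^{-i}$ for all $i\ge0$. Then $|u|_s^2\le C|J|(z/h^2)^s$, where $C$ depends on $s$ and $(c_i)$ only.*

*Proof.* Since $1\le1/h\le z/h^2$, the function $(h^2/z)\mathcal Au$ satisfies the same assumptions with other constants. By iteration, $\sum_jj^{2r}a_j(u)^2=\|\mathcal A^ru\|^2\le C|J|(z/h^2)^{2r}$ for each integer $r\ge0$. Hölder's inequality between $r=0$ and some $r\ge s/2$ gives the claim. $\square$

### B Proofs for Section 2

*Proof of Lemma 2.3.* The data processing inequality gives
$$n\,\mathrm{KL}(g,f)\ge\mathbb P_g(E)\log(1/\mathbb P_f(E))-\log2.$$
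Thus $\log(1/\mathbb P_f(E))\le(t/4+\log2)/(1-e^{-2})<t$. If $Q_n(2,\hat f,g)<\|f-g\|^2/4$, apply this to $E=\{\|\hat f-g\|<\|f-g\|/2\}$. On this event $\|\hat f-f\|>\|f-g\|/2$. $\square$

*Proof of Lemma 2.4.* The density $f_o$ has a finite expansion, and $\mathbb E_{f_o}X^{-m/2}<\infty$ because $d>m/2-1$.

(i) The norm $\|\psi_{z,h}-f_o\|$ is at least $\|f_o\mathbf 1_{(2,\infty)}\|$ and at least $h^{-1/2}\|\psi\|-\|f_o\|$. This gives the first claim. The second is Lemma A.3 applied to $h\psi_{z,h}$. By convexity the divergence is at most $\alpha\,\mathrm{KL}(\psi_{z,h},f)$, and $\psi_{z,h}/f\le Ch^{-1-d}$.

(ii) We have $2-\theta=(2+2s/\bar m)/(2s+1)\ge2/\bar m$, so $h\le z$ in (2.2). Furthermore
$$\mu^2z^sh^{-1-2s}=1,\qquad \mu z^{-m/2}\le1,\qquad \mu^2/h=\mu^\theta.$$
Together with (i), these relations give the membership and the distance. By data processing, $\mathrm{KL}(g_{\mu,A},g_{\mu,1})$ is at most the divergence between Bernoulli laws with parameters $A\mu$ and $\mu$. The latter is at most $A\mu\log A$.

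In the logarithmic case $f_o(x)=e^{-x}$ and $z=h=\mu$. The ratio $g_{\mu,A}/f_o$ is at most $CA$ on $[\mu,2\mu]$ and at most one elsewhere. This interval has mass at most $(A+1)\mu$ under $g_{\mu,A}$, which gives the last claim.

(iii) We have $\int u_\sigma=0$, and $f_o$ is bounded below on $[1,2]$. The claims follow from $\mathrm{KL}\le\chi^2$ and from Lemma A.3 with $z=1$, $h=1/K$ and $J=[1,2]$.

(iv) We use a smooth version of the test function of Moser (1971). Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\lambda:=1+\tfrac12\log(1/\varepsilon),\qquad u(x):=\sqrt\lambda\,\chi(\lambda^{-1}\log(1/x)).$$
The function $u$ vanishes for $x\ge1$ and equals $\sqrt\lambda$ on $[0,e^{-\lambda}]$. On $(0,1)$ it is at most $C\sqrt{\log(1/x)}$. Moreover
$$|u|_1^2=\langle\mathcal Au,u\rangle\le\tfrac12\int xu'(x)^2dx=\tfrac12\int\chi'^2.$$
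As $m<2$, for a small constant $c_0$ the function $f:=(1-c_0\int u)f_o+c_0u$ lies in $\mathcal D(1,C,m)$.

Let $h:=\delta\varepsilon\sqrt\lambda$ with $\delta\le1/6$. Since $\varepsilon\lambda\le1$, we have $2h\le e^{-\lambda}$. Put $g(x):=f(x)+c_0\,\xi(x/h-1)/\|\xi\|_\infty$. Then $0\le g\le2f$, and Lemma A.3 shows that $g\in\mathcal D(1,C,m)$. Finally $\|g-f\|^2\asymp h$ and $\mathrm{KL}(g,f)\le Ch/\sqrt\lambda=C\delta\varepsilon$. A small fixed $\delta$ completes the proof. $\square$

*Proof of Proposition 2.1.* All constants in this proof are numerical. The Chernoff, symmetrisation, contraction and bounded differences inequalities are used in their standard forms (Boucheron, Lugosi and Massart (2013)). Note that
$$f^2\le2Bf+2(f-B)_+^2.\tag{B.1}$$
Let $N:=\lceil2000t\rceil$. If $N>n$ we take $\tilde f_t:=0$, and (B.1) gives the claim. Otherwise put $q:=\lfloor n/N\rfloor\ge n/(2N)$ and $\varepsilon:=N/(64n)\le32t/n$. Let $B$ attain $\Omega_f(t/n)$ and set
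$$b^2:=B\varepsilon+\|(f-B)_+\|^2\le32\,\Omega_f(t/n).$$

*Step 1: estimating the moment.* Put $W(x):=1+x^{-1/2}$ and $\Phi(z):=\mathbb E_f[1\wedge\varepsilon W(X)/z]$. Let $\hat\Phi$ be its empirical version, and define
$$\tilde v:=\inf\{z>0:\hat\Phi(z)\le\varepsilon\}.$$
By continuity there is $z_1$ with $\Phi(z_1)=2\varepsilon$. Also $\Phi(2v_f)\le\varepsilon/2$. Chernoff's bounds give $\hat\Phi(z_1)>\varepsilon\ge\hat\Phi(2v_f)$ with probability at least $1-2e^{-n\varepsilon/6}$. On this event $z_1\le\tilde v\le2v_f$.

*Step 2: removing a set of small mass.* Let $B':=2b^2/\varepsilon\ge2B$ and $G:=\{f\le B',\ W\le z_1/\varepsilon\}$. On $\{f>B'\}$ we have $f\le2(f-B)_+$, so this set has probability at most $4b^2/B'=2\varepsilon$. With $\Phi(z_1)=2\varepsilon$ and (B.1) we obtain
$$\int_{G^c}f\le4\varepsilon,\qquad \int_GWf\le2z_1,\qquad \|f\mathbf 1_{G^c}\|^2\le8b^2.\tag{B.2}$$

*Step 3: a fixed dimension.* Form $N$ disjoint blocks of $q$ observations. Let $Z_l\in S_k$ be the OSE computed from block $l$, and let $\mathbb B_k$ be the unit ball of $S_k$. Define $\bar f_k$ as the minimiser of least norm, over $g\in S_k$, of the convex and coercive function
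$$\sup_{u\in\mathbb B_k}\big|\operatorname{median}_l\langle Z_l,u\rangle-\langle g,u\rangle\big|.$$
For the analysis, let $Z_l'$ be $Z_l$ with the terms of observations outside $G$ replaced by zero. Its mean $\nu$ is the projection of $f\mathbf 1_G$ onto $S_k$. By Lemma A.1(i) and (B.2),
$$\mathbb E\|Z_l'-\nu\|^2\le2C_0z_1\sqrt k/q,\qquad \operatorname{Var}\langle Z_l',u\rangle\le B'/q\quad(u\in\mathbb B_k).$$
Set $r:=4(B'/q)^{1/2}+32\,(2C_0z_1\sqrt k/(qN))^{1/2}$ and $\phi(y):=1\wedge(|y|/r-1)_+$. Consider
$$\Gamma:=\sup_{u\in\mathbb B_k}\frac1N\sum_l\phi(\langle Z_l'-\nu,u\rangle)+\frac1N\#\{l:\text{block }l\text{ meets }G^c\}.$$
The function $\phi$ is $1/r$-Lipschitz and vanishes on $[-r,r]$. Chebyshev's inequality, symmetrisation and contraction give
$$\mathbb E\Gamma\le\frac{B'}{qr^2}+\frac2r\Big(\frac{2C_0z_1\sqrt k}{qN}\Big)^{1/2}+4q\varepsilon\le\frac3{16}.$$
Changing one block changes $\Gamma$ by at most $2/N$. Hence $\mathbb P_f(\Gamma\ge1/2)\le e^{-N/21}$.

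If $\Gamma<1/2$, then for every $u\in\mathbb B_k$ more than half of the values $\langle Z_l,u\rangle$ lie within $2r$ of $\langle\nu,u\rangle$. So does their median, and therefore $\|\bar f_k-\nu\|\le4r$. Also $B'/q\le256b^2$ and $\|\nu-f_k\|^2\le8b^2$. A union bound and Step 1 now give a constant $C_3$ such that
$$\|\bar f_k-f_k\|\le\tau_k+C_3b\quad\text{for all }k\le n^2,\qquad \tau_k:=C_3(\tilde v\sqrt k/n)^{1/2},\tag{B.3}$$
and $\tilde v\le2v_f$, except on an event of probability at most $2e^{-N/384}+n^2e^{-N/21}\le e^{-3t}$.

*Step 4: selecting the dimension.* Put
$$\Lambda(k):=\max_{k\le l\le n^2}(\|\bar f_l-\bar f_k\|-2\tau_l)_+.$$
Let $\tilde k$ minimise $\Lambda(k)+2\tau_k$, and define $\tilde f_t:=\bar f_{\tilde k}$. For every $k\le n^2$,
$$\|\bar f_{\tilde k}-\bar f_k\|\le\Lambda(k\wedge\tilde k)+2\tau_{k\vee\tilde k}\le2(\Lambda(k)+2\tau_k).$$
Under (B.3) we have $\Lambda(k)\le\|f-f_k\|+2C_3b$. Thus $\|\tilde f_t-f\|\le3\|f-f_k\|+5\tau_k+5C_3b$. Minimising over $k$ completes the proof. $\square$

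### C Proof of Lemma 3.1

We first control $\hat B$. The count $Y$ of a cell is binomial with mean $\lambda\le TB_h(f)$, and these means sum to $n$. We have $\mathbb Ee^{-Y}\le e^{-\lambda/2}$ and $\mathbb E(e^Y-1)\le2\lambda e^{2\lambda}$.

By Markov's inequality, a cell of largest mass has count at most $T(B_h(f)/2-3)$ with probability at most $e^{-3T}$. Likewise, summing over the cells, some count reaches $T(2B_h(f)+6)$ with probability at most $4ne^{-6T}\le e^{-3T}$. Outside these two events,
$$1+B_h(f)\le\hat B\le19(1+B_h(f)).\tag{C.1}$$

Let $i$ be the last index with $t_i\ge t$, so that $t_i\le2(t\vee\log n)$. With probability at least $1-4e^{-3t}\ge1-e^{-2t}$, both (C.1) and the bounds of Proposition 2.1 at the levels $t_0,\dots,t_i$ hold. We work on this event. Put
$$\zeta_j:=(C_1B^\circ t_j/n)^{1/2},\qquad e_j:=\big(C_1\{R_n(f)+\|(f-B^\circ)_+\|^2\}\big)^{1/2}+\zeta_j.$$
Then $\|\tilde f_{t_j}-f\|\le e_j$ for $j\le i$, and $3\zeta_j\le r_j\le14\zeta_j$.

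We claim that $\|F_j-f\|\le2e_j$ for $j\le i$. This holds for $j=0$. If it holds for $j-1$, then
$$\|F_{j-1}-f\|\le2e_j+2(\sqrt2-1)\zeta_j\le2e_j+\zeta_j.$$
The point $F_j$ is reached by moving from $F_{j-1}$ towards $y:=\tilde f_{t_j}$ at unit speed, for time $r_j$ or until arrival. At a point $x$ of this segment with $D:=\|x-f\|\ge2e_j$, the distance to $f$ has derivative
$$-\frac{\langle x-f,x-y\rangle}{D\,\|x-y\|}\le-\frac{D-e_j}{D+e_j}\le-\frac13.$$
So the path is in the ball of radius $2e_j$ around $f$ by time $3\zeta_j\le r_j$. This ball is convex and contains $y$, so the path stays in it. The claim follows.

The later steps move the estimator by at most $\sum_{j>i}r_j\le3r_i$, whatever the estimators at those levels are. Hence $\|\check f_T-f\|\le2e_i+42\zeta_i$, which gives (3.2).

In the same way $\|\check f_T-\tilde f_T\|\le3r_0$. By (C.1) and Lemma A.1(ii), $r_0^2\le Ch(1+B_h(f))\le C\Omega_f(h)$. Together with Proposition 2.1 at level $T$, this gives (3.3). $\square$

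### D Proof of Theorem 4.1(ii)

We use the inequality of Bousquet (2002) in the following form. Consider a countable class of functions bounded in absolute value by $U$, with variances at most $\varsigma^2$. The supremum $Z$ of their centred empirical means satisfies
$$Z\le2\,\mathbb EZ+\varsigma\sqrt{2x/n}+3Ux/n$$
with probability at least $1-e^{-x}$.

Let $\varepsilon:=t/n$, $x_0\ge0$ and $U^2:=\sup_{x>x_0}V_k(x)$. We apply the inequality to $u\mathbf 1_{(x_0,\infty)}$, with $u$ in a countable dense subset of the unit ball of $S_k$. Lemmas A.1(i) and A.2(iv) give $(\mathbb EZ)^2\le C\sqrt k/n$. For every $B\ge1$ we may take $\varsigma^2=B+U\|(f-B)_+\|$, so that $\varsigma^2\varepsilon\le\Omega_f(\varepsilon)+U^2\varepsilon^2$ for the optimal $B$.

Let $N_0$ be the number of observations in $(0,x_0]$ and $p_0:=\mathbb P_f(X\le x_0)$. This interval contributes at most $\sqrt{2k}\,(N_0/n+p_0)$ to $\|\hat f_k-f_k\|$. With probability at least $1-e^{-3t}$ we therefore have
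$$\|\hat f_k-f\|^2\le C\Big\{k^{-s}+\frac{\sqrt k}n+\omega(\varepsilon)+U^2\varepsilon^2+k\Big(\frac{N_0}n+p_0\Big)^2\Big\}.\tag{D.1}$$

Suppose first that $s\ge1$ or $m\le1+s$. Take $x_0=0$ and $k=\lceil n^{2/(2s+1)}\wedge\varepsilon^{-2/(1+s)}\rceil$. Since $U^2\le2k$, the bound (D.1) is at most $C(\rho_n(t)+\varepsilon^{2s/(1+s)})\le C\rho_n(t)$.

Now suppose that $s<1$ and $m>1+s$. Put
$$\mu:=\mu_n(t)\vee n^{-(1+s)/(1+2s)},\quad \ell:=\log(e/\mu),\quad k:=\lceil\mu^{-2/(1+s)}\rceil\le n^2,\quad x_0:=\ell^4/k.$$
The function $y\log(e/y)$ increases on $(0,1]$ and $\mu_n(t)\le\varepsilon$, so $\varepsilon\le\mu\ell$. Lemma A.1(i) gives $U^2\le C_0k/\ell^2$. As $\theta\wedge1>2s/(1+s)$, each of the first four terms in (D.1) is at most $C\mu^{2s/(1+s)}$.

For the last term, the moment condition and $m>1+s$ give constants $c_1,C_4>0$ with
$$p_0\le Lx_0^{m/2}\le L\ell^{2m}\mu^{m/(1+s)}\le C_4\,\mu e^{-c_1\ell}.$$
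Hence $\mathbb E_fe^{c_1\ell N_0}\le e^{C_4n\mu}$. By Markov's inequality, $N_0\le(C_4+3)n\mu/c_1$ except with probability $e^{-3n\mu\ell}\le e^{-3t}$. The last term in (D.1) is then at most $Ck\mu^2\le C\mu^{2s/(1+s)}$. Since $\mu^{2s/(1+s)}\le\rho_n^\circ(t)$ and $2e^{-3t}\le e^{-2t}$, the proof is complete. $\square$
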